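# A Necessary and Sufficient Small-Gain Criterion for Prescribed-Time Convergence of Interconnected Systems with Power-Type Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies networks whose subsystems satisfy coupled Lyapunov inequalities with gains that blow up at a prescribed time $T$. The inequalities are cooperative and are built from real powers and algebraic operations. The graph, the pole orders and the nonlinear exponents are arbitrary. We show that convergence is decided by a static *indicial map*, obtained by inserting powers of $T-t$ into the inequalities. For trajectories bounded by a power of $1/(T-t)$, convergence with a small gain margin holds if and only if all indicial exponents are positive. Under weighted subhomogeneity, neither the bound nor the margin is needed: one static equation decides power-law convergence from all initial states and, when convergence holds, gives the exact worst-case exponent of every subsystem. For networks of prescribed-time input-to-state stable Lyapunov functions, convergence itself is characterized by finitely many inequalities. The results are applied to distributed observers with uncertain link gains and to cooperative output regulation of physically coupled single-input agents.

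## I. Introduction

Prescribed-time control [1] enforces convergence at a chosen instant $T$ through gains that grow like powers of $\mu=1/(T-t)$. It has been applied to consensus [2] and to prescribed-time cooperative output regulation (PTCOR) of multi-agent systems [3]. Such closed loops consist of several modules, for instance distributed observers, local observers and tracking controllers. Each module has its own Lyapunov inequality, and one must decide whether the inequalities together imply convergence.

For asymptotic stability, this question is answered by small-gain theorems [4], [5], for which converses are also known [6]. The prescribed-time case is different because the couplings blow up as well. Zuo, Zhu, Wang and Chen [3] observed that even a cascade then requires a gain condition, and they gave a sufficient one. Sufficient conditions are also available for feedback interconnections and networks [7], [8], and for observer–controller pairs [9].

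Exact conditions are scarcer. For linear time-varying systems, the logarithmic-norm tests of [10], [11] are one-sided. An exact integral test is given in [11] for scalar and diagonal systems, and a verifiable test for non-normal systems is left open there. Linear systems with meromorphic coefficients can be treated by formal reduction [13], but that method does not apply to nonlinear differential inequalities. The review [12] lists the combination of certificates across interconnected subsystems as an open problem.

**Table I. Criteria for prescribed-time convergence**

| Results | Systems | Condition |
|---|---|---|
| [3] | Cascade of two subsystems | Sufficient |
| [7], [8] | Feedback loops, networks | Sufficient |
| [10], [11] | Linear time-varying | Explicit exact test in the scalar and diagonal cases |
| This paper | Nonlinear cooperative power-type inequalities on any graph | Necessary and sufficient, in the senses below |

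As in [6], necessity refers to the class of all systems that satisfy the given inequalities. The contributions are the following.

(1) For cooperative power-type inequalities, we characterize convergence of polynomially bounded trajectories with a small gain margin (Theorem III.1). No further restriction is placed on the pole orders or the nonlinearities.

(2) For subhomogeneous inequalities, one static equation decides global power-law convergence and gives the exact exponents (Theorem IV.1). This includes critical networks, such as consensus networks, in which the loop gain at the highest pole order equals one.

(3) For the Lyapunov functions of [3], connected through an arbitrary graph, we give a finite necessary and sufficient test for convergence (Theorem IV.2). One consequence is that the gain of the driving subsystem of a cascade need not grow with the gain of the driven one, as it does in the criterion of [3].

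Several ideas come from earlier work. The indicial map extends the indicial equation of Frobenius. Monotone paths of decay points are central in [5]. The comparison lemma of Section IV is a form of the relation between monotonicity and nonexpansiveness in [15]. O-minimality was used in [14] to relate discounted and finite-horizon values of stochastic games, and Theorem IV.1 is a nonautonomous relative of that argument. The main new step is to construct a family of static paths that deforms slowly enough to serve as a moving barrier up to the singular time.

Section II formulates the problem, and Section III proves the general criterion. Section IV treats global convergence and exact rates. Section V applies the results to PTCOR, Section VI gives analytic examples, and Section VII concludes.

*Notations:* Time ranges over $[0,T)$, with $\mu=1/(T-t)$ and $s=\ln\mu$. A dot denotes $d/dt$ and a prime denotes $d/ds$, so $V'=\dot V/\mu$. We regard a function of $t$ also as a function of $\mu$ or $s$. The symbols $O$, $o$ and $\sim$ refer to $t\to T$. Vector inequalities, strict or not, hold in every component. We write $\mu^{-k}=(\mu^{-k_i})_i$ and $\lambda^\omega V=(\lambda^{\omega_i}V_i)_i$.

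## II. Problem Formulation

Consider $N$ subsystems whose Lyapunov functions $V_i\ge0$ satisfy, along trajectories,
$$\dot V_i\le f_i(\mu,V),\qquad i=1,\dots,N. \tag{1}$$
A *solution* is a nonnegative, locally absolutely continuous function that satisfies the inequalities almost everywhere. The prescribed-time input-to-state stable Lyapunov functions (PTISSLFs) of [3] lead to
$$\dot V_i\le-\alpha_i\mu V_i+\tilde\alpha_iV_i+\sum_{j\to i}\sigma_{ij}\mu^{m_{ij}}V_j^{n_{ij}}. \tag{2}$$
Here $j\to i$ ranges over the edges of a directed graph, self-loops are allowed, $\alpha_i,\sigma_{ij},n_{ij}>0$, $\tilde\alpha_i\ge0$ and $m_{ij}\in\mathbb R$.

**Definition II.1.** A set or map is *tame* if it can be described by a first-order formula with real parameters using $+$, $\times$, $<$ and the functions $x\mapsto x^r$ on $x>0$, with $r$ fixed and real. It is *definable* if the exponential function may also be used.

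Every finite expression in sums, products, quotients, real powers, maxima and minima is tame.

**Assumption II.1.** The map $f$ is tame and continuous on $[1/T,\infty)\times\mathbb R^N_{\ge0}$. It is cooperative, that is, $f_i$ is nondecreasing in $V_j$ for $j\ne i$. Moreover, $f_i\ge0$ whenever $V_i=0$.

A loss of gain of size $\eta>0$ is modeled by
$$\dot V_i\le f_i(\mu,V)+\eta\mu V_i. \tag{3}$$

**Definition II.2.** Network (1) is *convergent* if every solution on an interval $[0,t_1)$, $t_1\le T$, is bounded and, when $t_1=T$, tends to zero.

It is *convergent with margin on polynomially bounded solutions* if, for every $R>0$, there is $\eta>0$ such that every solution of (3) on an interval $[t_1,T)$ with $V=o(\mu^R)$ tends to zero.

Both classes in Definition II.1 are o-minimal [17]. We use the following known facts. For (O1) and (O2), see [18, Chs. 3, 6, 7, 9]. For (O3), see [19].

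- **(O1)** In either class, every subset of $\mathbb R$ is a finite union of points and intervals. A function of one variable is $C^1$ and monotone for large arguments. A family of nonempty sets has a selection in the same class. A function on an open planar set is $C^1$ outside a relatively closed set of dimension at most one.
- **(O2)** For large $\mu$, a definable family $\Omega(\mu)$ is trivial: a definable homeomorphism that preserves $\mu$ maps it onto a constant family. Finitely many given definable subfamilies can be trivialized at the same time. The connected components of a definable set are definable and definably path connected.
- **(O3)** A tame function $p(\mu)$ that is positive for large $\mu$ satisfies $p\sim c\mu^{-\beta}$ for some $c>0$ and $\beta\in\mathbb R$.

**Lemma II.1.**

(a) If $h(s)$ is bounded and definable, then $sh'(s)\to0$.

(b) In (O3), $(\ln p)'\to-\beta$.

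(c) Under Assumption II.1, for each $M>0$ there is $\bar M$ such that, for large $\mu$,
$$V,W\in[0,\mu^M]^N,\quad \|V-W\|\le\mu^{-\bar M}\quad\Longrightarrow\quad \|f(\mu,V)-f(\mu,W)\|\le\mu^{-M}.$$

**Proof.** (a) By (O1), $sh'(s)$ has a limit in $[-\infty,\infty]$. A nonzero limit would make $h$ unbounded, because $\int^\infty ds/s=\infty$.

(b) The limit of $(\ln p)'$ exists by (O1). It therefore equals the limit of $(\ln p)/s$.

(c) Take the supremum of all $r\in(0,1]$ for which the implication holds with $r$ in place of $\mu^{-\bar M}$. This is a tame function of $\mu$, and it is positive by uniform continuity. Now apply (O3). ∎

## III. Sufficient and Necessary Condition

For $\mu>\max\{1,1/T\}$ and $k\in\mathbb R^N$, define the *indicial map*
$$\Phi_i(\mu,k)=k_i+\mu^{k_i-1}f_i(\mu,\mu^{-k}). \tag{4}$$
It is the normalized residual left when $V_i=(T-t)^{k_i}$, with $k$ constant, is inserted into $\dot V=f$. By cooperativity, $\Phi_i$ is nonincreasing in $k_j$ for $j\ne i$.

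**Definition III.1.** The *indicial set* $\mathcal S$ consists of all $\kappa\in(-\infty,\infty]^N$ for which there are sequences $\mu_n\to\infty$ and $k^n\in\mathbb R^N$ such that $k^n\to\kappa$ and
$$\liminf_{n\to\infty}\Phi_i(\mu_n,k^n)\ge0\qquad\text{for every } i \text{ with } \kappa_i<\infty .$$

No differential equation enters this definition.

**Theorem III.1.** Let Assumption II.1 hold.

(a) For every $R>0$ there is $\kappa\in\mathcal S$ with the following property. For each real vector $\bar k<\kappa$ there is $\eta>0$ such that every solution of (3) with $V=o(\mu^R)$ satisfies $V_i=O(\mu^{-\bar k_i})$ for all $i$.

(b) For every $\kappa\in\mathcal S$ and $\eta>0$, (3) has a solution $p$ on some interval $[t_1,T)$ such that, for some $c>0$,
$$c\mu^{-\kappa_i}\le p_i\le\mu^{1-\kappa_i}\ \ \text{if }\kappa_i<\infty,\qquad p_i=0\ \ \text{if }\kappa_i=\infty .$$

Consequently, (1) is convergent with margin on polynomially bounded solutions if and only if
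$$\mathcal S\subset(0,\infty]^N. \tag{5}$$

**Proof.** (***Sufficiency***) Under (5), part (a) can be applied with $\bar k>0$. It therefore suffices to prove (a). We construct a barrier that starts at $\mu^R$ and is lowered gradually.

*Step 1: the end point of the barrier.* Fix $\eta\in(0,1)$ and let
$$\Omega(\mu)=\big\{k\in[-R,1/\eta]^N:\ \text{for each } i,\ k_i=-R\ \text{ or }\ \Phi_i(\mu,k)\le-4\eta\big\}.$$
This is a definable family of compact sets, each containing $k^0=(-R,\dots,-R)$. Since $\Phi_i$ is nonincreasing in the other coordinates, $\Omega(\mu)$ is closed under componentwise maxima.

Let $\Omega_0(\mu)$ be the connected component containing $k^0$. By (O2), these components form a definable family for large $\mu$. Select a definable maximizer $\hat k(\mu)$ of $\sum_ik_i$ on $\Omega_0(\mu)$. For each $i$,
$$\hat k_i=1/\eta\qquad\text{or}\qquad\Phi_i(\mu,\hat k)\ge-4\eta. \tag{6}$$
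Indeed, if both alternatives failed, $\hat k_i$ could be increased slightly without leaving $\Omega_0(\mu)$. The $i$-th constraint would persist by continuity, and the others by cooperativity.

*Step 2: a monotone path.* Apply (O2) to $\Omega(\mu)$ together with the points $k^0$ and $\hat k(\mu)$, and transport a path from one fiber to the others. For large $\mu$ this gives a jointly continuous definable map $\gamma(\mu,u)\in\Omega_0(\mu)$, $u\in[0,1]$, running from $k^0$ to $\hat k(\mu)$.

Replace each $\gamma_i(\mu,u)$ by its running maximum in $u$. The new path is still jointly continuous and definable, and it is nondecreasing. It stays in $\Omega(\mu)$, hence in $\Omega_0(\mu)$. By maximality of $\hat k$, it still ends at $\hat k(\mu)$.

Reparametrize this path by the strictly increasing quantity
$$\rho=u+\sum_i\big(\gamma_i(\mu,u)+R\big),$$
and continue it as a constant up to $L=1+N(R+1/\eta)$. We obtain a continuous definable map $g(s,\rho)\in\Omega(e^s)$, $\rho\in[0,L]$. Each component is $1$-Lipschitz in $\rho$, and
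$$g(s,0)=k^0,\qquad g(s,L)=\hat k(e^s).$$

*Step 3: the path deforms slowly.* We claim that, for all sufficiently large $s_a<s_b$ and all $i$ and $\rho$,
$$|g_i(s_b,\rho)-g_i(s_a,\rho)|\le\eta\ln(s_b/s_a). \tag{7}$$
By (O1), $g$ is $C^1$ on a definable open set $\mathcal U$ whose complement has dimension at most one. Suppose that $s|\partial_sg_i|>\eta$ at points of $\mathcal U$ with arbitrarily large $s$. By (O1), this inequality then holds along a definable curve $(s,\rho(s))\in\mathcal U$ for all large $s$.

Both $\rho(s)$ and $g_i(s,\rho(s))$ are bounded. Lemma II.1(a) and $|\partial_\rho g_i|\le1$ give
$$s\,\partial_sg_i=s\frac{d}{ds}g_i(s,\rho(s))-s\rho'(s)\,\partial_\rho g_i\longrightarrow0,$$
a contradiction. Thus $s|\partial_sg_i|\le\eta$ on $\mathcal U$ for large $s$.

All but finitely many lines $\rho=\text{const}$ meet the complement of $\mathcal U$ in a finite set. Integration proves (7) on these lines, and continuity extends it to every $\rho$.

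*Step 4: lowering the barrier.* Let $V=o(\mu^R)$ solve (3). Choose $s_1>0$ so large that (7) holds and $V_i<\mu^R$ for all $i$ and $s\ge s_1$. Set
$$k(s)=g\big(s,\min\{L,\ \eta\ln(s/s_1)\}\big),\qquad p=\mu^{-k(s)}.$$
By (7), $k$ is locally Lipschitz and $|sk_i'|\le2\eta$. Hence, almost everywhere,
$$(\ln p_i)'=-k_i-sk_i'\ge-k_i-2\eta. \tag{8}$$

At $s_1$ we have $V<p$. Suppose that there is a first contact at $\bar s$, so that $V\le p$ and $V_i=p_i$ there for some $i$. Since $V_i<\mu^R$, we have $k_i(\bar s)>-R$, and therefore $\Phi_i(\mu,k)\le-4\eta$. Cooperativity gives, at $\bar s$,
$$\frac{f_i(\mu,V)}{\mu V_i}\le\frac{f_i(\mu,p)}{\mu p_i}\le-k_i-4\eta .$$
By continuity and (3), $(\ln V_i)'<-k_i-2\eta$ almost everywhere near $\bar s$. With (8), this shows that $V_i/p_i$ is decreasing just before $\bar s$. That is impossible, since the ratio is below one before $\bar s$ and equals one at $\bar s$.

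Thus $V<p$ for all $s\ge s_1$. In particular, $V\le\mu^{-\hat k(\mu)}$ for $s\ge s_1e^{L/\eta}$.

*Step 5: the limit $\eta\to0$.* By (O1), $\hat k(\mu)$ has a limit $\kappa^\eta$. Choose $\eta_n\to0$ such that $\kappa^{\eta_n}\to\kappa\in[-R,\infty]^N$. Choose $\mu_n\to\infty$ such that the point $k^n=\hat k(\mu_n)$, constructed with $\eta_n$, lies within $\eta_n$ of $\kappa^{\eta_n}$.

If $\kappa_i<\infty$, then $k^n_i<1/\eta_n$ for large $n$, and (6) gives $\Phi_i(\mu_n,k^n)\ge-4\eta_n$. Hence $\kappa\in\mathcal S$. Given $\bar k<\kappa$, take $n$ with $\bar k<\kappa^{\eta_n}$ and apply Step 4 with $\eta=\eta_n$. This proves (a).

(***Necessity***) Suppose that some $\kappa\in\mathcal S$ has an entry $\kappa_i\le0$. For every $\eta>0$, part (b) then gives a solution that does not tend to zero and whose growth exponent is bounded independently of $\eta$. It therefore suffices to prove (b).

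Let $I=\{i:\kappa_i<\infty\}$ and $\varepsilon=\min\{\eta,1\}/3$. Let $P(\mu)$ be the set of all $p\ge0$ that vanish outside $I$ and satisfy
$$p_i\le\mu^{-\kappa_i+\varepsilon},\qquad f_i(\mu,p)\ge-(\kappa_i+\varepsilon)\mu p_i\qquad(i\in I).$$
This set contains $0$, is compact, and is closed under componentwise maxima. It therefore has a greatest element $p(\mu)$, which is a tame function.

Take $(\mu_n,k^n)$ from Definition III.1, and let $W^n$ be $\mu_n^{-k^n}$ with the coordinates outside $I$ set to zero. The deleted coordinates are eventually smaller than any fixed power of $1/\mu_n$. By Lemma II.1(c) with $M$ large, deleting them changes $f_i/(\mu_nW^n_i)$ by $o(1)$ for $i\in I$. Thus $W^n\in P(\mu_n)$ for large $n$, and
$$p_i(\mu_n)\ge\mu_n^{-\kappa_i+o(1)}\qquad(i\in I).$$

By (O1) and (O3), it follows that $p_i\sim c_i\mu^{-\beta_i}$ with $c_i>0$ and $\kappa_i-\varepsilon\le\beta_i\le\kappa_i$. This gives the bounds in (b). By Lemma II.1(b), for large $\mu$,
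$$p_i'\le(-\kappa_i+2\varepsilon)p_i\le f_i(\mu,p)/\mu+3\varepsilon p_i\qquad(i\in I).$$
Outside $I$ we have $\dot p_i=0\le f_i(\mu,p)$. Hence $p$ solves (3). ∎

**Remark III.1.** Condition (5) contains the classical small-gain condition $\Gamma(V)\not\ge V$ of [5]. If $f=\mu(\Gamma(V)-V)$ and $\Gamma(V)\ge V$ for some $V\ne0$, take $k_i=-\ln V_i/\ln\mu$ where $V_i>0$, and let $k_i\to\infty$ elsewhere. The limit lies in $\mathcal S$ and has a zero entry.

**Remark III.2.** Neither qualification in Theorem III.1 can be dropped in general.

For $\dot V\le-\mu V/(1+V)$, all solutions tend to zero although $0\in\mathcal S$. Any loss of gain destroys this convergence.

For
$$\dot V_1\le-\mu^2V_1,\qquad \dot V_2\le-\mu V_2+2\mu^2V_2\min\{1,V_1V_2\},$$
we have $\mathcal S=\{\infty\}\times[1,\infty]$. Nevertheless, a solution of the equalities that starts with $V_1V_2\ge1$ and $\mu\ge1$ grows faster than every power of $\mu$.

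## IV. Global Convergence and Exact Rates

### A. Subhomogeneous Networks

**Assumption IV.1.** There are weights $\omega_i>0$ such that $f_i(\mu,\lambda^\omega V)\le\lambda^{\omega_i}f_i(\mu,V)$ for all $\lambda\ge1$ and all $i$, $\mu$, $V$.

We scale the weights so that $\omega_i\ge1$. Together, the two assumptions imply that, for $p>0$ and $\lambda\ge1$,
$$V\le\lambda^\omega p,\quad V_i=\lambda^{\omega_i}p_i\quad\Longrightarrow\quad\frac{f_i(\mu,V)}{V_i}\le\frac{f_i(\mu,p)}{p_i}. \tag{9}$$

**Lemma IV.1.** Let Assumptions II.1 and IV.1 hold. Suppose that $V\ge0$ and $p>0$ are locally absolutely continuous and satisfy
$$V'\le f(\mu,V)/\mu+\nu_1V,\qquad p'\ge f(\mu,p)/\mu-\nu_2p,$$
with locally integrable scalar functions $\nu_1,\nu_2\ge0$. Then
$$\Lambda=\max\{1,\ \max_i(V_i/p_i)^{1/\omega_i}\}$$
satisfies $(\ln\Lambda)'\le\nu_1+\nu_2$ almost everywhere.

**Proof.** The function $\Lambda$ is locally absolutely continuous. Its derivative vanishes almost everywhere on $\{\Lambda=1\}$. At almost every other point, $\omega_i(\ln\Lambda)'=V_i'/V_i-p_i'/p_i$ for a maximizing index $i$. Apply (9) with $\lambda=\Lambda$. ∎

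Consider a local solution of the equality $\dot V=f(\mu,V)$ with $V(0)>0$. Apply the lemma in both directions to this solution and the constant vector of ones. On compact subintervals of $[0,T)$, the solution stays in a compact part of the open orthant. It therefore extends to a positive solution on $[0,T)$. We call such solutions *extremal*.

**Theorem IV.1.** Let Assumptions II.1 and IV.1 hold.

(a) The indicial equation $\Phi(\mu,k)=0$ has exactly one root $k(\mu)\in\mathbb R^N$. The limit $\kappa^*=\lim_{\mu\to\infty}k(\mu)$ exists in $[-\infty,\infty]^N$.

(b) Suppose that no entry of $\kappa^*$ is $-\infty$. For every real vector $\bar k<\kappa^*$ there is $C$ such that all solutions of (1) starting at $t=0$ satisfy
$$V_i(t)\le C\max\{1,\ \max_jV_j(0)^{\omega_i/\omega_j}\}\,(T-t)^{\bar k_i}. \tag{10}$$
Moreover, every extremal solution satisfies
$$\lim_{t\to T}\frac{\ln V_i(t)}{\ln(T-t)}=\kappa_i^*. \tag{11}$$

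(c) If some entry of $\kappa^*$ is $-\infty$, then the norm of every extremal solution grows faster than every power of $\mu$.

In particular, all solutions of (1) on $[0,T)$ decay at least as fast as a positive power of $T-t$ if and only if $\kappa^*>0$.

**Proof.** (a) Suppose that $\Phi(\mu,k)\le0\le\Phi(\mu,\tilde k)$. We claim that $k\le\tilde k$. Otherwise $D=\max_i(k_i-\tilde k_i)/\omega_i$ is positive. At a maximizing index, (9) with $V=\mu^{-\tilde k}$, $p=\mu^{-k}$ and $\lambda=\mu^D$ gives $\Phi_i(\mu,\tilde k)<\Phi_i(\mu,k)$, a contradiction. This proves uniqueness.

For existence, consider the box $|k_j|\le R\omega_j$. By (9),
$$\Phi_i(\mu,k)\ge\Phi_i(\mu,0)+R\omega_i\quad\text{on the face } k_i=R\omega_i,$$
$$\Phi_i(\mu,k)\le\Phi_i(\mu,0)-R\omega_i\quad\text{on the face } k_i=-R\omega_i.$$
For large $R$, the Poincaré–Miranda theorem gives a root. The unique root is definable, so its limit exists by (O1).

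(b) Let $I=\{i:\kappa_i^*<\infty\}$ and $\varepsilon>0$. Consider the following tame conditions on $p>0$ and a scalar $L$:
$$\mu^{-\kappa_i^*-\varepsilon}\le p_i\le\mu^{-\kappa_i^*+\varepsilon},\qquad f_i(\mu,p)\le(-\kappa^*_i+\varepsilon)\mu p_i\qquad(i\in I),$$
$$p_i\le\mu^{-1/\varepsilon},\qquad f_i(\mu,p)\le-L\mu p_i\qquad(i\notin I).$$
For each fixed $L$, they are satisfied by $p=\mu^{-k(\mu)}$ when $\mu$ is large. Hence the supremum $\bar L(\mu)$ of the feasible values $L\le\mu$ is tame and tends to infinity.

Select a tame $p(\mu)$ that is feasible for $L=\bar L(\mu)/2$. By Lemma II.1(b), each $(\ln p_i)'$ has a finite limit, which is at least $-\kappa_i^*-\varepsilon$ for $i\in I$. Thus, for large $\mu$,
$$p'\ge f(\mu,p)/\mu-3\varepsilon p.$$
Extend $p$ backward as a constant to $t=0$. On the added compact interval the same inequality holds with some constant in place of $3\varepsilon$. Lemma IV.1 gives $\Lambda(t)\le C_1\Lambda(0)\mu^{3\varepsilon}$. Since $V_i\le\Lambda^{\omega_i}p_i$, a sufficiently small $\varepsilon$ yields (10).

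For the lower bound in (11), let $W=\mu^{-k(\mu)}$. The indicial equation gives
$$(\ln W_i)'=\frac{f_i(\mu,W)}{\mu W_i}-sk_i'.$$
For $i\in I$, $sk_i'\to0$ by Lemma II.1(a). For $i\notin I$, $k_i$ is eventually increasing, so $-sk_i'\le0$. Hence $W'\le f(\mu,W)/\mu+o(1)W$.

Apply Lemma IV.1 to $W$, with an extremal solution $V$ in the role of $p$. We get $W_i\le\mu^{o(1)}V_i$. Together with (10), this proves (11).

(c) Here $b(\mu)=\min_ik_i(\mu)/\omega_i\to-\infty$. Fix $M>0$ and set $\tilde k=k-(b+M)\omega$. Then $\min_i\tilde k_i/\omega_i=-M$, and $\tilde k$ has a limit $\tilde\kappa\in(-\infty,\infty]^N$. By (9), for all $i$ and large $\mu$,
$$\Phi_i(\mu,\tilde k)\ge\tilde k_i-k_i=-(b+M)\omega_i\longrightarrow\infty .$$
Thus $\tilde\kappa$ belongs to the indicial set of the map $f-\mu V$.

Apply Theorem III.1(b) to that map with $\eta=1$. This gives a solution $W$ of (1) near $T$ with $W_i\ge c\mu^{M}$ for some $i$. By Lemma IV.1, $W_i/V_i$ is bounded for every extremal solution $V$. Since $M$ is arbitrary, the claim follows. ∎

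**Remark IV.1.** Suppose that $f_i$ is a term linear in $V_i$ plus monomials in $V$ with nonnegative coefficients. Then $\Phi_i(\mu,\cdot)$ is convex. By the proof of (a), $k(\mu)$ solves the convex program that maximizes $\sum_ik_i$ subject to $\Phi(\mu,k)\le0$. The theorem also covers every linear system $\dot V=A(\mu)V$ with a continuous tame Metzler matrix, whether normal or not.

### B. Networks of PTISSLFs

For network (2), no limit has to be computed, and no rate or margin has to be assumed. For $\kappa\in\mathbb R^N$, define
$$\gamma_{ij}(\kappa)=m_{ij}-1+\kappa_i-n_{ij}\kappa_j .$$
An edge $j\to i$ is *tight* at $\kappa$ if $\gamma_{ij}(\kappa)=0$.

**Theorem IV.2.** Network (2) is convergent if and only if both of the following hold.

(C1) The product of the exponents $n_{ij}$ along every directed cycle is at most one.

(C2) There are real vectors $\kappa>0$ and $c>0$ such that $\gamma_{ij}(\kappa)\le0$ on every edge and
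$$\sum_{j\to i\ \text{tight}}\sigma_{ij}c_j^{n_{ij}}<(\alpha_i-\kappa_i)c_i,\qquad i=1,\dots,N. \tag{12}$$

In that case $V_i=O((T-t)^{\kappa_i})$, and $\kappa^*$ is the componentwise supremum of the vectors $\kappa$ allowed by (C2).

**Proof.** We use the standard fact that constraints $x_i\le x_j+w_{ij}$ on a graph are feasible if and only if no cycle has negative total weight. After taking logarithms, (C1) is therefore equivalent to the existence of $\omega>0$ with $n_{ij}\omega_j\le\omega_i$ on every edge. Such weights satisfy Assumption IV.1.

(***Sufficiency***) Let $p_i=c_i\mu^{-\kappa_i}$. By (C2), $f_i(\mu,p)/(\mu p_i)$ tends to a limit smaller than $-\kappa_i$. Thus Lemma IV.1 applies with a bounded $\nu_2$ that vanishes for large $\mu$. It follows that $V_i/p_i$ is bounded.

(***Necessity of (C1)***) Suppose that a cycle has product greater than one. There are $\varepsilon>0$ and positive weights on that cycle with $n_{ij}\omega_j=(1+\varepsilon)\omega_i$. Consider a positive solution of the equalities in (2), and let $W$ be the minimum of $V_i^{1/\omega_i}$ over the cycle. Almost everywhere on $[0,T/2]$, as long as the solution exists, a minimizing index gives
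$$\omega_i\dot W/W\ge-C_1+C_2W^{\varepsilon\omega_i}$$
with constants $C_1,C_2>0$. If $W(0)$ is large, the solution becomes unbounded before $T/2$.

(***Necessity of (C2)***) Now (C1) holds, so Theorem IV.1 applies. An extremal solution $V$ tends to zero and satisfies $(\ln V_i)'\ge-\alpha_i$. Hence $0\le\kappa_i^*\le\alpha_i$, and $z_i=\ln V_i+\kappa_i^*s$ is $o(s)$. These functions satisfy
$$z_i'\ge-(\alpha_i-\kappa_i^*)+\sum_{j\to i}\sigma_{ij}\exp\big(\gamma_{ij}(\kappa^*)s+n_{ij}z_j-z_i\big). \tag{13}$$
A positive $\gamma_{ij}(\kappa^*)$ would force $z_i'\to\infty$. Thus $\gamma_{ij}(\kappa^*)\le0$ on every edge. Let $\mathcal E^*$ be the set of edges tight at $\kappa^*$.

Put $s_0=-\ln T$, and let $\bar z(\varepsilon)$ be the average of $z$ over $[s_0,\infty)$ with density $\varepsilon e^{-\varepsilon(s-s_0)}$. Then $\varepsilon\bar z(\varepsilon)\to0$ as $\varepsilon\to0$. Average (13), integrate by parts, and use Jensen's inequality to obtain
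$$\sum_{(j\to i)\in\mathcal E^*}\sigma_{ij}e^{n_{ij}\bar z_j-\bar z_i}\le\alpha_i-\kappa_i^*+\varepsilon\big(\bar z_i-z_i(s_0)\big). \tag{14}$$

Pass to a sequence $\varepsilon\to0$ along which each $\bar z_i$ converges in $[-\infty,\infty]$, and let $J=\{i:\bar z_i\to-\infty\}$. Since $V\to0$, every index with $\kappa_i^*=0$ belongs to $J$.

By (14), $n_{ij}\bar z_j-\bar z_i$ is bounded above on $\mathcal E^*$. This has two consequences. First, an edge of $\mathcal E^*$ that ends in $J$ also starts in $J$. Second, consider a cycle of $\mathcal E^*$ within $J$ with exponent product $\pi$. Going once around it shows that $(1-\pi)\bar z_i$ is bounded below, so $\pi\ge1$. Hence there is a vector $d$, positive on $J$ and zero elsewhere, with $d_i\le n_{ij}d_j$ on all of $\mathcal E^*$.

We construct a certificate of the form
$$\kappa=\kappa^*+\beta_1d-\beta_2\omega,\qquad c_i=e^{\bar z_i(\varepsilon_1)}\ \ (i\in J),\qquad c_i=e^{\bar z_i(\varepsilon_2)}\ \ (i\notin J).$$
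The positive parameters are chosen in this order.

1. Take $\varepsilon_1$ so small that the last term of (14) is negative for every $i\in J$.
2. Take $\beta_1$ so small that this term is less than $-\beta_1d_i$ for $i\in J$, and $\gamma_{ij}(\kappa^*+\beta_1d)<0$ outside $\mathcal E^*$.
3. Take $\beta_2$ so small that $\kappa>0$.
4. Take $\varepsilon_2$ so small that the last term of (14) is less than $\beta_2\omega_i$ for every $i\notin J$.

We have
$$\gamma_{ij}(\kappa)=\gamma_{ij}(\kappa^*)+\beta_1(d_i-n_{ij}d_j)-\beta_2(\omega_i-n_{ij}\omega_j)\le0 .$$
An edge tight at $\kappa$ belongs to $\mathcal E^*$, and it cannot lead from $J$ to its complement. Its two ends therefore lie both in $J$ or both outside $J$. Now (12) follows from (14), taken at $\varepsilon_1$ on $J$ and at $\varepsilon_2$ outside $J$.

Finally, sufficiency and (11) show that every certificate satisfies $\kappa\le\kappa^*$. The construction above gives certificates arbitrarily close to $\kappa^*$. ∎

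**Corollary IV.1.** Suppose that the graph of (2) is acyclic. Then the network is convergent if and only if the recursion
$$\kappa_i=\min\big\{\alpha_i,\ \min_{j\to i}(n_{ij}\kappa_j+1-m_{ij})\big\}$$
gives only positive values. These values are then the exact exponents $\kappa_i^*$.

**Proof.** Choose the $c_i$ successively large in topological order. Then (12) reduces to $\kappa_i<\alpha_i$, and the recursion gives the supremum of the vectors that satisfy these bounds and the edge inequalities. ∎

**Remark IV.2.** In the cascade of [3, Lemma IV.1], $V_i$ is comparable to $\|\chi_i\|^2$ and the coupling is $\sigma\mu^m\|\chi_1\|^n$. The exact condition for convergence is therefore
$$\alpha_1>2(m-1)/n,$$
and the exponent of $V_2$ is $\min\{\alpha_2,\ n\alpha_1/2+1-m\}$. The criterion in [3] includes the requirement $\alpha_1\ge2(\alpha_2+m)/n$. Corollary IV.1 shows that, for any desired rate, the two gains can be selected independently.

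**Corollary IV.2.** Consider a loop of two subsystems with $n_{12}=n_{21}=1$ and no self-loops. Set
$$b_1=\alpha_1-\max\{m_{21}-1,0\},\qquad b_2=\alpha_2-\max\{m_{12}-1,0\}.$$

- If $m_{12}+m_{21}<2$, the loop is convergent if and only if $b_1,b_2>0$.
- If $m_{12}+m_{21}=2$, it is convergent if and only if $b_1,b_2>0$ and $\sigma_{12}\sigma_{21}<b_1b_2$.
- If $m_{12}+m_{21}>2$, it is not convergent for any $\alpha_1,\alpha_2$.

**Proof.** We have $\gamma_{12}+\gamma_{21}=m_{12}+m_{21}-2$, which settles the third case.

In the first case at most one edge is tight, so (12) reduces to $\kappa_i<\alpha_i$. The suprema of $\kappa_1$ and $\kappa_2$ are $\min\{\alpha_1,\alpha_2+1-m_{12}\}$ and $\min\{\alpha_2,\alpha_1+1-m_{21}\}$. Both are positive exactly when $b_1,b_2>0$.

In the second case both edges are tight, and $\alpha_i-\kappa_i=b_i-h$ with $h=\min_i\kappa_i$. Then (12) is solvable exactly when $b_1,b_2>h$ and $\sigma_{12}\sigma_{21}<(b_1-h)(b_2-h)$. Such an $h>0$ exists exactly under the stated conditions. ∎

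## V. Application to Cooperative Output Regulation

### A. Distributed Observer

For the exosystem $\dot\upsilon_0=S_0\upsilon_0$, consider the observer
$$\dot\upsilon_i=S_0\upsilon_i+\sum_{j=0}^Ng_{ij}(t)(\upsilon_j-\upsilon_i). \tag{15}$$
In [3], $g_{ij}=\psi a_{ij}\mu$. Here the links may have different pole orders and may vary arbitrarily within given bounds.

**Corollary V.1.** Let the $g_{ij}$ range over all measurable functions with $\underline g_{ij}(\mu)\le g_{ij}\le\bar g_{ij}(\mu)$, where the bounds are nonnegative, continuous and tame. Put $V_0=0$ and
$$f_i(\mu,V)=\sum_{j=0}^N\max\big\{\underline g_{ij}(V_j-V_i),\ \bar g_{ij}(V_j-V_i)\big\}.$$
Then $\kappa_i^*$ is the supremum of all $h$ such that $\|\upsilon_i-\upsilon_0\|=O((T-t)^h)$ for all initial states and all admissible gains.

**Proof.** The map $f$ satisfies Assumptions II.1 and IV.1 with $\omega_i=1$. The functions $V_i=\|e^{-S_0t}(\upsilon_i-\upsilon_0)\|$ satisfy (1). All solutions are bounded, since $\max_iV_i$ is nonincreasing.

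Conversely, every extremal solution occurs in (15). Take the initial errors to be positive multiples of one unit vector, and let each gain attain the maximum in $f_i$. The claim follows from Theorem IV.1(b). ∎

### B. PTCOR with Physical Couplings

Consider the agents
$$\dot x_i=A_ix_i+B_iu_i+E_i\upsilon_0+\Delta_i,\qquad e_i=C_ix_i+D_iu_i+F_i\upsilon_0.$$
We assume the following.

- Agent $i$ has a single input and order $r_i$, and it is in controllable companion form. Thus $B_i$ is the last unit vector, and $A_i+B_i\bar K_i$ equals the upper shift matrix $J_i$ for some $\bar K_i$.
- The regulator equations $X_iS_0=A_iX_i+B_iU_i+E_i$ and $C_iX_i+D_iU_i+F_i=0$ are solvable.
- The communication graph has a spanning tree rooted at the leader. Hence the eigenvalues of its grounded Laplacian $H$ have positive real parts [20].

Let $\bar x_i=x_i-X_i\upsilon_0$. The physical couplings have the form
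$$\Delta_{il}=\sum_{(j,h)\to(i,l)}\delta_{iljh}(t)\,\bar x_{jh}.$$
The pattern of links $(j,h)\to(i,l)$ is known. The coefficients are measurable and bounded, with no known bound. Draw an edge $j\to i$ whenever such a link exists, and let $m_{ij}$ be the largest value of $h-l$ among the corresponding links.

Use (15) with $g_{ij}=\psi a_{ij}\mu$, together with the state feedback
$$u_i=U_i\upsilon_i+\bar K_i(x_i-X_i\upsilon_i)-\sum_{l=1}^{r_i}K_{il}\,\mu^{r_i-l+1}(x_i-X_i\upsilon_i)_l . \tag{16}$$
For $t\ge T$, replace $\mu$ by a positive constant.

**Theorem V.1.** There are constants $\psi$ and $K_{il}$ for which $\bar x_i\to0$ as $t\to T$, for all agents, all initial states and all bounded coefficients, if and only if every cycle of the coupling graph satisfies
$$\sum_{\text{cycle}}(m_{ij}-1)<0. \tag{17}$$
Under (17), the constants can be chosen so that the states, inputs and observer corrections are bounded on $[0,T]$, and $e_i$ tends to zero at $T$ and vanishes afterwards.

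**Proof.** Set $\xi_{il}=\mu^{1-l}\bar x_{il}$, and let $\tilde\upsilon$ collect the errors $\upsilon_i-\upsilon_0$. With $\mathbf e_l$ denoting the $l$-th unit vector,
$$\dot\xi_i=\mu M_i\xi_i+\sum_{(j,h)\to(i,l)}\delta_{iljh}\mu^{h-l}\xi_{jh}\mathbf e_l+O(\mu\|\tilde\upsilon\|), \tag{18}$$
where $M_i=J_i-\operatorname{diag}(0,\dots,r_i-1)-B_i[K_{i1}\ \cdots\ K_{ir_i}]$. The spectrum of $M_i$ can be assigned freely.

(***Sufficiency***) By (17), there are numbers $\kappa_i$ with $\kappa_i<\kappa_j+1-m_{ij}$ on every edge. Add a common constant so that $\kappa_i>r_i$, and take $\kappa_0>\max_i\kappa_i$. Choose the gains so that
$$\operatorname{Re}\lambda(M_i)<-\kappa_i,\qquad \operatorname{Re}\lambda(\psi H)>\kappa_0 .$$
Let $V_i$ and $V_0$ be square roots of suitable quadratic Lyapunov functions of $\xi_i$ and $\tilde\upsilon$. They satisfy (2) with $\alpha_i>\kappa_i$, $n_{ij}=1$ and $m_{i0}=1$. No edge is tight, so (C2) holds for every size of the coefficients.

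Theorem IV.2 gives $\xi_i=O(\mu^{-\kappa_i})$ and $\tilde\upsilon=O(\mu^{-\kappa_0})$. Hence $\bar x_i\to0$, $\mu\tilde\upsilon\to0$ and
$$u_i-U_i\upsilon_0=O\big(\mu^{r_i}(\|\xi_i\|+\|\tilde\upsilon\|)\big)\to0 .$$
It follows that $e_i=C_i\bar x_i+D_i(u_i-U_i\upsilon_0)\to0$. After $T$, the errors obey a homogeneous linear system with bounded coefficients, so they remain zero.

(***Necessity***) Suppose that a cycle violates (17), and take $\tilde\upsilon=0$. If some $M_i$ is not Hurwitz, convergence already fails with $\delta=0$. So assume that every $M_i$ is Hurwitz.

The first column of $M_i$ is $-K_{i1}B_i$, so $K_{i1}\ne0$. Apart from self-loops, the graph of $M_i$ has the steps $l\to l-1$ and the jumps $l\to r_i$ with $K_{il}\ne0$. Any two coordinates are therefore joined by a unique shortest path. Hence no entry of $(zI-M_i)^{-1}$ vanishes identically.

On each edge of the cycle, keep one link attaining $m_{ij}$, and set all other coefficients to zero. Suppose that the cycle enters agent $i$ at coordinate $l_i$ and leaves it at coordinate $h_i$. Put
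$$G_i(z)=\mathbf e_{h_i}^{\mathsf T}(zI-M_i)^{-1}\mathbf e_{l_i}.$$
Since the cycle sum is nonnegative, there are numbers $z_i$ with $z_i\le z_j+m_{ij}-1$ along the cycle. After adding a large common constant, $z_i>0$ and $G_i(z_i)\ne0$.

On the edge $j\to i$, take the bounded coefficient $\delta=\mu^{z_i-z_j-m_{ij}+1}/G_i(z_i)$. Then
$$\xi_i=\mu^{z_i}(z_iI-M_i)^{-1}\mathbf e_{l_i}/G_i(z_i)$$
solves (18) on the cycle and is unbounded. So is $\bar x_i$. ∎

**Remark V.1.** Theorem V.1 does not require the input matrices to have full row rank, as they do in [3]. It also allows couplings that are not of strict-feedback type. Its necessity part concerns the controller family (16). Related structural conditions for asymptotic decentralized stabilization by high gain go back to [16].

## VI. Examples

### A. Example 1: Links with Different Pole Orders

Consider two followers in (15), with $g_{10}=\psi\mu$, $g_{12}=b\mu^2$ and $g_{21}=c\mu^a$, where $\psi,b,c>0$ and $a\ge1$. With $x=\mu^{k_1-k_2}$, the indicial equation reads
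$$k_1=\psi-b\mu(x-1),\qquad k_2=c\mu^{a-1}(x-1)/x .$$
If $x\le1$, then $k_1\ge\psi>0\ge k_2$, which contradicts $x\le1$. Thus $x>1$ and $0<k_2<k_1<\psi$. It follows that $x\to1$ and $k_1-k_2\to0$. Since $k_2=c\mu^{a-2}(\psi-k_1)/(bx)$, we obtain
$$\kappa_1^*=\kappa_2^*=\begin{cases}0,&a<2,\\ c\psi/(b+c),&a=2,\\ \psi,&a>2.\end{cases}$$
Every link gain is nonintegrable at $T$. Even so, power-law convergence is lost when $a<2$.

### B. Example 2: A Nonlinear Loop with a Third-Order Pole

Let
$$\dot V_1\le-\alpha\mu V_1+\sigma_1\mu^3V_2^2,\qquad \dot V_2\le-\mu^3V_2+\sigma_2\mu^2V_1^{1/2},$$
with $\sigma_1,\sigma_2>0$. Assumption IV.1 holds with $\omega=(2,1)$. The indicial equation can be written as
$$k_1=\alpha-\frac{\sigma_1\sigma_2^2}{(1-k_2/\mu^2)^2},\qquad k_2=1+\frac{k_1}{2}+\frac{\ln\big((1-k_2/\mu^2)/\sigma_2\big)}{\ln\mu}.$$
Substitute the first equation into the second and apply the intermediate value theorem. The unique root tends to
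$$\kappa_1^*=\alpha-\sigma_1\sigma_2^2,\qquad\kappa_2^*=1+\kappa_1^*/2 .$$
Global power-law convergence therefore holds exactly when $\alpha>\sigma_1\sigma_2^2$.

### C. Example 3: A Bilinear Coupling

Let
$$\dot V_1\le-\alpha_1\mu V_1,\qquad\dot V_2\le-\alpha_2\mu V_2+\sigma\mu^mV_1V_2,$$
with $\alpha_1,\alpha_2,\sigma>0$. Assumption IV.1 fails, but Theorem III.1 applies. Here
$$\Phi_1=k_1-\alpha_1,\qquad\Phi_2=k_2-\alpha_2+\sigma\mu^{m-1-k_1}.$$
If $\alpha_1>m-1$, then $\mathcal S=[\alpha_1,\infty]\times[\alpha_2,\infty]$. Otherwise, the choice $k_1=\alpha_1-(\ln\mu)^{-1/2}$ gives $\Phi_2\to\infty$, so $(\alpha_1,0)\in\mathcal S$. Thus (5) holds exactly when $\alpha_1>m-1$.

## VII. Conclusion

For cooperative Lyapunov inequalities of power type, the indicial map decides prescribed-time convergence with margin on polynomially bounded solutions. For subhomogeneous networks, its root decides global power-law convergence and gives the exact exponents. For networks of PTISSLFs, convergence is equivalent to a finite test.

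The necessity statements in Sections III and IV concern the Lyapunov inequalities, so a particular plant may converge even when its chosen certificates fail the test. Gains such as $e^\mu$ or $\mu\ln\mu$ lie outside the class treated here, and an exact criterion for them is left for future work.
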